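# Near-Optimally Stable Explanations for Overlapping Feature Groups via Hereditary Discrepancy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feature attributions are often summed over groups supplied by domain knowledge. When the groups are nested, the levels-structure value makes these sums coherent, and a perturbation of the coalition values is never amplified in a group total. Pathways, competing taxonomies, and image regions overlap, however. In this paper, I determine the smallest achievable worst-case amplification for every family of groups: up to factors polylogarithmic in the numbers of features and groups, it is the hereditary discrepancy of the family. The worst case is over all coalition games, equivalently over tree ensembles of unrestricted depth. The lower bound holds for every attribution rule satisfying the dummy axiom, linear or not. The upper bound is attained by the Gaussian Levels-Structure Value (GLSV), a new random-order value defined by a semidefinite program. GLSV equals the levels-structure value on hierarchies and is within $O(\log^{3/2}p)$ of optimal on every family with $p$ features. Up to logarithmic factors, the squared discrepancy also gives the optimal constant in the $\varepsilon^{-2}$ cost of estimating a group total from noisy model calls as $\varepsilon\to0$. For any fixed number of hierarchies, or for all rectangles of an image, GLSV has polylogarithmic amplification, whereas summed Shapley values can amplify by order $\sqrt p$.

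**Keywords** Levels-Structure Value · Overlapping Feature Groups · Game-Theoretic Feature Attribution · Hereditary Discrepancy · Random-Order Value

## 1 Introduction

The Shapley value (Shapley, 1953) underlies the most widely used explanations of machine-learning predictions (Lundberg and Lee, 2017; Lundberg et al., 2020). It assigns a number to each feature, but scientific conclusions usually concern groups of features. An analyst therefore adds up attributions over a clade, a pathway, or a region, and needs the total to describe that group.

For nested groups this problem has a good solution. The values of Owen (1977) and Winter (1989) average over feature orders that keep each group together. Koh (2026) developed Winter's levels-structure value for tree ensembles and emphasized its coherence: a group total is an average of marginal contributions of the whole group. It follows that the total never exceeds the range of the coalition values, and that an error in those values is never magnified. Koh lists overlapping structures among the directions left open.

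Overlap is common, since a gene lies in many pathways and a microbe has both a taxonomic and a functional classification. The familiar values then lose their guarantee. For a game with values in $[0,1]$, the summed Shapley value of a group $A$ can be of order $\sqrt{|A|}$. The levels-structure value of one hierarchy can assign $p/4$ to a group from a second hierarchy. This raises a basic question. *Given an arbitrary family of groups, how close can any attribution rule come to the guarantee available for a hierarchy?*

In this paper, I answer the question up to logarithmic factors for every family $\mathcal F$. Let $\kappa(\phi,\mathcal F)$ be the largest factor by which a rule $\phi$ amplifies a perturbation of the game in a group total. I construct a random-order value $\Phi^{\mathcal F}$, the Gaussian Levels-Structure Value (GLSV), and prove that

$$\kappa(\Phi^{\mathcal F},\mathcal F)\le\gamma_2(\mathcal F)\sqrt{8\ln(ep)},\qquad \kappa(\phi,\mathcal F)\ge\frac{\operatorname{detlb}(\mathcal F)}{e}$$

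for every rule $\phi$ satisfying the dummy axiom. The factorization norm $\gamma_2$ and the determinant bound $\operatorname{detlb}$ differ by a factor $O(\log p)$, and both approximate hereditary discrepancy. Discrepancy therefore measures how well a body of domain knowledge can be respected by one additive explanation. I also show that it governs the number of noisy model calls needed for a group total at high precision. These are worst-case statements over all games, so a limit on tree depth can permit smaller amplification.

Section 2 places the results among earlier work. Section 3 defines GLSV and states the main theorems. Section 4 applies them to specific structures, and Section 5 discusses their scope. Complete proofs are in the Supplementary Information at the end of the paper.

## 2 Related Work

Most group-aware attribution methods assume a partition or a hierarchy (Owen, 1977; Winter, 1989; Jullum et al., 2021; Koh, 2026). For overlapping coalitions, Albizuri et al. (2006) extend the Owen value to the configuration value and characterize it axiomatically. Nonuniform random orders (Weber, 1988) have also been used to encode causal precedence and priority (Frye et al., 2020; Lee et al., 2026). These works propose particular values. The present paper compares all rules on a given family of groups.

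Robustness has mainly been studied feature by feature. Wang and Jia (2023) single out the Banzhaf value among semivalues. Lin et al. (2023) show that the Shapley value has the smallest spectral norm among random-order values, while their bound for uniform perturbations is the same for all probabilistic values. Group totals, in contrast, separate these values by polynomial factors. Miroshnikov et al. (2021) study $L^2$ stability of group explainers for partitions and partition trees, and Kotsiopoulos et al. (2023) estimate group explainers by sampling coalitions and background rows together. I know of no earlier characterization of optimal stability or sampling cost for general overlapping families.

The closest mathematical precedent is in differential privacy. There, volume and determinant lower bounds for linear queries are nearly matched by geometrically adapted noise, including correlated Gaussian noise (Hardt and Talwar, 2010; Nikolov et al., 2013). I borrow that pattern and the comparison theorems of Matoušek et al. (2020). Here, however, no noise may be added to the answer, because efficiency and the dummy axiom must hold exactly. The proofs also use Gaussian rankings (Thurstone, 1927), the extension of Lovász (1983), Blaschke's shaking of convex bodies in the spirit of the triangular map of Knothe (1957), and the linearization idea of Lindenstrauss (1964).

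## 3 Methods

This section defines amplification, constructs GLSV, and states its optimality properties. Throughout, $c$ denotes a positive absolute constant that may change between occurrences.

### 3.1 Cooperative Games and Attribution Rules

Let $N=\{1,\dots,p\}$ with $p\ge2$. A game is a function $v:2^N\to\mathbb R$, where $v(S)$ is the model value when the features in $S$ are fixed at the target observation. Write

$$\|v\|_\infty=\max_S|v(S)|,\qquad \operatorname{osc}(v)=\max_Sv(S)-\min_Sv(S).$$

An *attribution rule* is any map $\phi$ from games to $\mathbb R^p$. Its total on $A\subseteq N$ is $\phi_A=\sum_{i\in A}\phi_i$. The rule is *efficient* if $\phi_N(v)=v(N)-v(\emptyset)$. It satisfies the *dummy axiom* if

$$v(S\cup\{i\})-v(S)=t\ \text{ for all }S\subseteq N\setminus\{i\}\quad\Longrightarrow\quad\phi_i(v)=t. \tag{D}$$

For an order $\sigma$ of $N$, let $P_i^\sigma$ be the set of predecessors of $i$, and put $\mu_i^\sigma(v)=v(P_i^\sigma\cup\{i\})-v(P_i^\sigma)$. A *random-order value* is a rule $\phi(v)=\mathbb E\,\mu^\sigma(v)$, where the law of $\sigma$ does not depend on $v$. Such a rule is linear and efficient and satisfies (D). It is also consistent: raising the marginal contributions of a feature cannot lower its attribution. The Shapley, Owen, and levels-structure values are examples.

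### 3.2 Knowledge Structures and Amplification

A *knowledge structure* is a family $\mathcal F$ of $m\ge1$ nonempty subsets of $N$, called groups. Two sets *cross* if they intersect and neither contains the other. A *hierarchy* is a family with no crossing pair.

**Definition 1** (Amplification). *The amplification $\kappa_A(\phi)$ is the least $L\in[0,\infty]$ such that*

$$|\phi_A(v)-\phi_A(v')|\le L\operatorname{osc}(v-v')\quad\text{for all games }v,v'.$$

*For a knowledge structure, put $\kappa(\phi,\mathcal F)=\max_{A\in\mathcal F}\kappa_A(\phi)$.*

For conditional or marginal games, changing the model uniformly by at most $\eta$ changes each coalition value by at most $\eta$. It therefore changes a group total by at most $2\eta\kappa_A(\phi)$. Amplification also measures the failure of coherence.

**Proposition 1** (Amplification and coherence). *Let $\phi$ be a random-order value and $A\ne\emptyset$.*

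*(i) Range: $\kappa_A(\phi)$ is the largest value of $|\phi_A(v)|$ over games with values in $[0,1]$.*

*(ii) Incoherence: $\kappa_A(\phi)-1$ is the largest value of $|\phi_A(v)|$ over games with $\|v\|_\infty\le\frac12$ that vanish whenever $S\cap A\in\{\emptyset,A\}$.*

*(iii) Coherence: if $A$ is almost surely consecutive in the order, then $\kappa_A(\phi)=1$.*

The proof is in Section S1. In (ii), the group as a whole contributes nothing in any context, so $\kappa_A-1$ is the largest spurious credit it can receive. Part (iii) applies to every block of a hierarchy under the levels-structure value.

### 3.3 Discrepancy of a Knowledge Structure

Let $W\in\{0,1\}^{m\times p}$ be the matrix whose rows are the indicators $\mathbf 1_A$, $A\in\mathcal F$. Define

$$\operatorname{herdisc}(\mathcal F)=\max_{J\subseteq N}\ \min_{\chi\in\{\pm1\}^J}\ \max_{A\in\mathcal F}\Big|\sum_{i\in A\cap J}\chi_i\Big|,\qquad \operatorname{detlb}(\mathcal F)=\max_{k,B}|\det B|^{1/k},$$

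where $B$ ranges over the $k\times k$ submatrices of $W$. Let $\gamma_2(\mathcal F)$ be the least $\gamma$ such that $W=UV$, where the rows of $U$ have Euclidean norm at most $1$ and the columns of $V$ have norm at most $\gamma$. This quantity does not increase on passing to a submatrix.

I use the following published inequalities:

$$\operatorname{detlb}\le\gamma_2\le c\log p\cdot\operatorname{detlb}, \tag{1}$$

$$\tfrac12\operatorname{detlb}\le\operatorname{herdisc}\le c\sqrt{\log(2m)\log p}\cdot\operatorname{detlb}. \tag{2}$$

Display (1) follows from Theorem 3.1 of Matoušek et al. (2020). The two sides of (2) are due to Lovász et al. (1986) and Jiang and Reis (2022, Corollary 1.2), respectively.

The factorization norm has the standard semidefinite form

$$\gamma_2(\mathcal F)^2=\min\Big\{\max_iM_{ii}\ :\ M\succeq0,\ \ M\succeq\mathbf 1_A\mathbf 1_A^{\top}\text{ for all }A\in\mathcal F\Big\}. \tag{3}$$

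Indeed, a factorization gives the feasible matrix $M=V^\top V$ by Cauchy–Schwarz. Conversely, if $M$ is feasible, the functional $M^{1/2}x\mapsto\langle\mathbf 1_A,x\rangle$ is well defined and has norm at most one. Hence

$$\mathbf 1_A=M^{1/2}w_A\quad\text{for some }w_A\text{ with }\|w_A\|_2\le1, \tag{4}$$

which is a factorization with $V=M^{1/2}$. Let $M(\mathcal F)$ be the unique minimizer in (3) of least Frobenius norm, and put $M(\emptyset)=0$.

### 3.4 Gaussian Levels-Structure Value

The *Gaussian order* of a family is obtained by drawing $X\sim\mathcal N(0,M(\mathcal F))$, sorting the coordinates in decreasing order, and breaking ties uniformly at random. Its random-order value is the *flat Gaussian value* $\Theta^{\mathcal F}$.

GLSV uses Gaussian orders only where groups cross. Let $\mathcal H$ consist of $N$, the singletons, and the groups that cross no member of $\mathcal F$. Under inclusion, these sets form a rooted tree.

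For $A\in\mathcal F\setminus\mathcal H$, let $u(A)$ be the smallest node containing $A$. No child of $u(A)$ crosses or contains $A$, so $A$ is a union of children. Let $\mathcal F_u$ consist of the groups with $u(A)=u$, regarded as sets of children of $u$.

**Definition 2** (GLSV). *Independently at each internal node $u$ of $\mathcal H$, arrange the children in the Gaussian order of $\mathcal F_u$, and concatenate recursively. The Gaussian Levels-Structure Value $\Phi^{\mathcal F}$ is the random-order value of the resulting feature order.*

**Proposition 2** (Basic properties). *For every knowledge structure, the following hold.*

*(i) Axioms: $\Phi^{\mathcal F}$ is linear, efficient, and consistent, and satisfies (D).*

*(ii) Symmetry: it is equivariant under every relabeling of features that preserves $\mathcal F$.*

*(iii) Coherence: $\kappa_A(\Phi^{\mathcal F})=1$ for every $A\in\mathcal H$.*

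*(iv) Reductions: if $\mathcal F$ is a hierarchy, $\Phi^{\mathcal F}$ is its levels-structure value. The Owen and Shapley values are thus special cases.*

The proof is in Section S1.

### 3.5 Optimal Amplification

**Theorem 1** (Discrepancy determines amplification). *Let $\mathcal F$ be any knowledge structure.*

*(i) Upper bound: both $\kappa(\Phi^{\mathcal F},\mathcal F)$ and $\kappa(\Theta^{\mathcal F},\mathcal F)$ are at most $\gamma_2(\mathcal F)\sqrt{8\ln(ep)}$.*

*(ii) Lower bound: every rule $\phi$ satisfying (D), whether or not it is linear or efficient, has*

$$\kappa(\phi,\mathcal F)\ge\frac{\operatorname{detlb}(\mathcal F)}e\ge\frac{\gamma_2(\mathcal F)}{c\log p}.$$

*(iii) Characterization: let $\kappa^*(\mathcal F)$ be the infimum of $\kappa(\phi,\mathcal F)$ over any class of rules that contains $\Phi^{\mathcal F}$ and whose members satisfy (D). Then $\kappa(\Phi^{\mathcal F},\mathcal F)\le c\log^{3/2}p\cdot\kappa^*(\mathcal F)$, and*

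$$\frac{\operatorname{herdisc}(\mathcal F)}{c\sqrt{\log(2m)\log p}}\ \le\ \kappa^*(\mathcal F)\ \le\ c\log^{3/2}p\cdot\operatorname{herdisc}(\mathcal F).$$

Parts (i) and (ii) are proved in Sections S2 and S3. Part (iii) follows from them by (1) and (2).

For (i), a marginal vector is a gradient of the Lovász extension. A group total is then a directional derivative of a Gaussian average, which integration by parts controls. For (ii), a large determinant yields bounded games, one per group, whose sums over the groups containing a feature make that feature a dummy. The dummy contributions are large on average, and this forces a large group total.

**Remark** (Tree depth). *For a $k\times k$ submatrix, the proof of (ii) uses only games on its $k$ features. Each is the path-dependent game of one tree of depth $k$ (Section S3). On ensembles of depth at most $D$, part (i) remains valid, and the determinant bound in (ii) holds for submatrices of order at most $D$. These two bounds need not match.*

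Among random-order values, neither logarithm in the comparison with $\gamma_2$ can be removed.

**Proposition 3** (Sharpness). *(i) For the initial segments of $\{1,\dots,p\}$, one has $\gamma_2=\Theta(\log p)$, and some random-order value has amplification $1$.*

*(ii) For every $m\ge1$ there is a structure with $m$ groups and $p=2^m$ features on which every random-order value satisfies*

$$\kappa(\phi,\mathcal F)\ge\frac m{4\pi}\ge\frac{\gamma_2(\mathcal F)\sqrt{\log_2p}}{4\pi}.$$

The proof is in Section S4.

### 3.6 Monte Carlo Estimation

Coalition values are often available only through sampling. A *stochastic evaluator* for a $[0,1]$-valued game answers each query $S$ with a fresh, independent random number $Y(S)\in[0,1]$ of mean $v(S)$. For a model with outputs in $[0,1]$, one prediction with a random background row is such a call for the marginal game.

Algorithm 1 estimates a group total with at most three calls per draw, whatever the size of the group. The *context* of a node is the set of features preceding it.

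---

**Algorithm 1** GLSV-MC: one unbiased draw for $\Phi_A^{\mathcal F}(v)$

**Require:** group $A\in\mathcal F$; stochastic evaluator $Y$

1. If $A\in\mathcal H$, draw its context $C$ from the orders at its strict ancestors and **return** $Y(C\cup A)-Y(C)$.
2. Otherwise put $u=u(A)$ and draw the context $C$ of $u$.
3. Draw a standard Gaussian vector $G$ indexed by the children of $u$, and put $X=M(\mathcal F_u)^{1/2}G$.
4. Draw $\tau$ uniformly from $[X_{\min},X_{\max}]$. Let $S$ be the union of $C$ and the children $j$ with $X_j>\tau$.
5. Put $Z=X_{\min}\{Y(C\cup u)-\frac12\}-X_{\max}\{Y(C)-\frac12\}+(X_{\max}-X_{\min})\{Y(S)-\frac12\}$.
6. **Return** $\langle w_A,G\rangle Z$, with $w_A$ from (4) applied to $\mathcal F_u$.

---

**Theorem 2** (Sampling cost). *Let $\mathcal F$ be any knowledge structure, and consider $[0,1]$-valued games accessed through stochastic evaluators.*

*(i) Upper bound: for $A\in\mathcal F$ and $\varepsilon,\delta\in(0,1)$, the total $\Phi_A^{\mathcal F}(v)$ can be estimated within $\varepsilon$, with probability at least $1-\delta$, from*

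$$O\big(\gamma_2(\mathcal F)^2\,\varepsilon^{-2}\log p\,\log(2/\delta)\big)$$

*nonadaptive calls. For $\Theta^{\mathcal F}$, all $m$ totals can be estimated simultaneously, with $\log(2m/\delta)$ in place of $\log(2/\delta)$.*

*(ii) Lower bound: let $\phi$ satisfy (D), and let $\Lambda>0$. Suppose that for each $A\in\mathcal F$ and arbitrarily small $\varepsilon$, some possibly adaptive algorithm uses at most $\Lambda/\varepsilon^2$ calls and estimates $\phi_A(v)$ within $\varepsilon$ with probability at least $3/4$, for every game and evaluator. Then*

$$\Lambda\ge\frac{\operatorname{detlb}(\mathcal F)^2}{16e^2}\ge\frac{\gamma_2(\mathcal F)^2}{c\log^2p}.$$

The proof is in Section S5. The programs (3) depend only on $\mathcal F$ and can be solved once, to any fixed accuracy, in time polynomial in $p$ and $m$. The upper bounds hold for any feasible matrices, with $\gamma_2^2$ replaced by the larger of $1$ and their largest diagonal entry.

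## 4 Results

### 4.1 Existing Values under Overlap

**Proposition 4** (Shapley and levels-structure values). *(i) If $1\le|A|\le p/2$, the Shapley value has $\kappa_A\ge\sqrt{|A|/8}\,/e$.*

*(ii) Partition the features into pairs, and let $A$ contain one member of each pair. Every levels-structure value having the pairs as blocks has $\kappa_A\ge p/4$.*

In (ii), the pairs together with $A$ and its complement form just two partitions. GLSV has amplification at most $4\sqrt{\ln(ep)}$ on all of these groups, by the first row of Table 1.

### 4.2 Common Knowledge Structures

**Corollary 1.** *The bounds in Table 1 hold for $1\le s\le p$ and fixed $d$.*

Table 1: Amplification for common structures. Each upper bound holds for all structures of the stated type. Each lower bound holds for some structure of that type and every rule satisfying (D).

| Knowledge structure | GLSV | Lower bound |
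|---|---|---|
| Each feature in at most $s$ groups | $\sqrt{8s\ln(ep)}$ | $\Omega(\sqrt s)$ |
| Union of $s$ hierarchies of any depth | $O(\sqrt s\log^{3/2}p)$ | $\Omega(\sqrt s)$ |
| All axis-parallel boxes in $\{1,\dots,n\}^d$, $p=n^d$ | $O(\log^{d+1/2}p)$ | $\Omega(\log^{d-1}p)$ |
| All half-plane regions of $p$ points in the plane | $O(p^{1/4}\log^{3/2}p)$ | $\Omega(p^{1/4}/\log p)$ |

Proposition 4 and Corollary 1 are proved in Section S6. The first two rows show that pathways and competing taxonomies can be explained together at a cost governed by their overlap, however large the groups are. The last two show that shape matters. All rectangles of an image can be explained with polylogarithmic amplification, whereas regions with arbitrarily oriented straight boundaries can force polynomial amplification.

## 5 Discussion

In this paper, I identified hereditary discrepancy as the quantity that governs the worst-case stability of group attributions, up to logarithmic factors. For random-order values, Proposition 1 translates this into a statement about coherence. One extension of the levels-structure value is nearly optimal for every knowledge structure. As long as the dummy axiom is kept, giving up linearity, efficiency, or consistency gains at most a factor $O(\log^{3/2}p)$.

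The results have limits. The constants are not optimized, and I make no empirical claim about typical fitted models. The sampling lower bound concerns noisy evaluators as $\varepsilon\to0$ and does not cover exact coalition evaluation. For crossing groups, I give a sampling algorithm for GLSV but no exact one. The main question left open is the optimal amplification for ensembles of bounded depth.

## Supplementary Information

### S1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Write $\phi_A(v)=\sum_Sa_Sv(S)$. Then

$$a_S=\Pr(S\text{ is an initial segment whose last feature is in }A)-\Pr(S\text{ is an initial segment whose next feature is in }A).$$

Since $\sum_Sa_S=0$, we have $\kappa_A=\frac12\sum_S|a_S|$. This is attained by the game $v(S)=\mathbf 1\{a_S>0\}$, which proves (i).

If $S\supseteq A$, the second probability vanishes. Every order has exactly one initial segment that contains $A$ and ends in $A$. These coefficients are therefore nonnegative and sum to $1$. Likewise, the coefficients with $S\cap A=\emptyset$ are nonpositive and sum to $-1$. Hence

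$$\kappa_A=1+\tfrac12\sum_{S:\ \emptyset\ne S\cap A\ne A}|a_S|,$$

which gives (ii). If $A$ is consecutive, an initial segment that splits $A$ has both its last and its next feature in $A$. The remaining coefficients then vanish, which gives (iii). ∎

*Proof of Proposition 2.* Part (i) holds for every random-order value. A relabeling that preserves $\mathcal F$ preserves $\mathcal H$ and carries each $\mathcal F_u$ to the family at the image node. Since $M(\mathcal F_u)$ is unique, the law of the order is invariant, which gives (ii). Every node of $\mathcal H$ is consecutive, so Proposition 1 gives (iii).

If $\mathcal F$ is a hierarchy, every $\mathcal F_u$ is empty. All children are then tied and are ordered uniformly and independently. This is the order defining Winter's value, which gives (iv). ∎

### S2 Proof of Theorem 1(i)

**Step 1: the Lovász extension.** For $x\in\mathbb R^p$, put

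$$\hat v(x)=x_{\min}v(N)-x_{\max}v(\emptyset)+\int_{x_{\min}}^{x_{\max}}v(\{i:x_i>\tau\})\,d\tau. \tag{5}$$

Summation by parts gives $\hat v(x)=\langle x,\mu^\sigma(v)\rangle$ whenever $\sigma$ sorts $x$ in decreasing order. Thus $\hat v$ is continuous and piecewise linear, and $\nabla\hat v(x)=\mu^\sigma(v)$ when the coordinates of $x$ are distinct.

Adding a constant to $v$ does not change $\hat v$. We may therefore assume $\|v\|_\infty=\operatorname{osc}(v)/2$ in (5), which gives

$$|\hat v(x)|\le2\operatorname{osc}(v)\|x\|_\infty. \tag{6}$$

**Step 2: integration by parts.** Let $M$ be feasible in (3), with diagonal entries at most $\gamma^2$. Let $G$ and $\xi$ be independent standard Gaussian vectors, and put $X=M^{1/2}G$. For $\eta>0$, the coordinates of $X+\eta\xi$ are almost surely distinct. Gaussian integration by parts for Lipschitz functions and (4) give

$$\mathbb E\big[\langle w_A,G\rangle\,\hat v(X+\eta\xi)\big]=\mathbb E\big\langle\mathbf 1_A,\nabla\hat v(X+\eta\xi)\big\rangle.$$

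As $\eta\to0$, the order of $X+\eta\xi$ is eventually the order of $X$ with ties broken by $\xi$. This is the Gaussian order. Dominated convergence yields

$$\Theta_A^{\mathcal F}(v)=\mathbb E\big[\langle w_A,G\rangle\,\hat v(X)\big]. \tag{7}$$

**Step 3: the flat value.** The Gaussian tail bound gives $\Pr(\|X\|_\infty^2>\gamma^2y)\le\min\{1,pe^{-y/2}\}$. Thus $\|X\|_\infty^2/\gamma^2$ is stochastically dominated by $2\ln p$ plus an exponential variable of mean $2$. With $\ell=\ln(ep)\ge1$, it follows that

$$\mathbb E\|X\|_\infty^2\le2\ell\gamma^2,\qquad\mathbb E\|X\|_\infty^4\le(4\ell^2+4)\gamma^4\le8\ell^2\gamma^4. \tag{8}$$

By (6), (7), (8), and Cauchy–Schwarz,

$$|\Theta_A^{\mathcal F}(v)|\le\gamma\sqrt{8\ell}\,\operatorname{osc}(v).$$

Linearity gives the claim for $\Theta^{\mathcal F}$.

**Step 4: GLSV.** If $A\in\mathcal H$, then $\kappa_A=1\le\gamma_2(\mathcal F)$. Otherwise, let $u=u(A)$ have children $u_1,\dots,u_d$ and random context $C$. Define the quotient game

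$$q_C(R)=v\Big(C\cup\bigcup_{j\in R}u_j\Big),\qquad R\subseteq\{1,\dots,d\}.$$

Marginal contributions telescope within each child, and $C$ is independent of the order at $u$. Therefore

$$\Phi_A^{\mathcal F}(v)=\mathbb E_C\,\Theta_A^{\mathcal F_u}(q_C). \tag{9}$$

We have $\operatorname{osc}(q_C)\le\operatorname{osc}(v)$ and $d\le p$. Choosing one feature from each child exhibits the incidence matrix of $\mathcal F_u$ as a submatrix of $W$, so $\gamma_2(\mathcal F_u)\le\gamma_2(\mathcal F)$. Applying Step 3 inside (9) completes the proof. ∎

### S3 Proof of Theorem 1(ii)

Write $[k]=\{1,\dots,k\}$. The first lemma converts volume into dummy contributions.

**Lemma S1.** *Let $K\subset\mathbb R^k$ be compact and convex with positive volume. There are numbers $t_i\ge0$, functions $h_i:2^{[i-1]}\to\mathbb R$, and points $y(S)\in K$ for $S\subseteq[k]$, such that*

$$\sum_it_i\ge(k!\operatorname{vol}K)^{1/k},\qquad y_i(S)=t_i\mathbf 1\{i\in S\}+h_i(S\cap[i-1]).$$

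*Proof.* Write $x[j\leftarrow a]$ for $x$ with its $j$th coordinate replaced by $a$. Put $K_k=K$, and for $j=k,\dots,1$ define

$$K_{j-1}=\big\{x:\ x_j\ge0,\text{ and for some }h\text{ both }x[j\leftarrow h]\text{ and }x[j\leftarrow h+x_j]\text{ lie in }K_j\big\}.$$

This set is a linear image of a compact convex set, so it is compact and convex. A line parallel to axis $j$ that misses $K_j$ also misses $K_{j-1}$. A line that meets $K_j$ in an interval of length $a$ meets $K_{j-1}$ in $[0,a]$. By Fubini's theorem, all the $K_j$ have the same volume.

Step $j$ makes coordinate $j$ nonnegative, and later steps preserve this. Hence $K_0\subseteq[0,\infty)^k$. Let $t$ maximize the coordinate sum on $K_0$. Then $K_0$ lies in a simplex of volume $(\sum_it_i)^k/k!$, which proves the inequality.

Now construct, for each $j$ and each $R\subseteq[j]$, a point $x^j(R)\in K_j$ whose coordinates beyond $j$ agree with those of $t$. Start with $x^0(\emptyset)=t$. For $R\subseteq[j-1]$, the point $x=x^{j-1}(R)$ has $x_j=t_j$. By the definition of $K_{j-1}$, there is a number $h_j(R)$ such that

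$$x^j(R):=x[j\leftarrow h_j(R)]\quad\text{and}\quad x^j(R\cup\{j\}):=x[j\leftarrow h_j(R)+t_j]$$

both lie in $K_j$. The points $y(S)=x^k(S)$ have the required form. ∎

Fix a nonsingular $k\times k$ submatrix $B$ of $W$, and relabel its features as $[k]$. Let $\mathcal V$ be the space of games that depend only on $S\cap[k]$, and let

$$\mathcal U=\{v\in\mathcal V:\|v-\tfrac12\|_\infty\le\tfrac14\}.$$

For $i\in[k]$, let $\mathcal V_i\subseteq\mathcal V$ be the subspace of games of the form $t\,\mathbf 1\{i\in S\}+h(S\cap[i-1])$. Define the linear functional $\lambda_i$ on $\mathcal V_i$ by $\lambda_i(v)=t$.

Assume that $\phi$ satisfies (D) and that, for some finite $L$,

$$|\phi_A(v)-\phi_A(v')|\le L\|v-v'\|_\infty\qquad(A\in\mathcal F,\ \ v,v'\in\mathcal U). \tag{10}$$

The second lemma replaces $\phi$ by a linear map and keeps the instances of (D) that Lemma S1 needs. This is possible because the subspaces $\mathcal V_i$ are nested.

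**Lemma S2.** *There is a linear map $T:\mathcal V\to\mathbb R^k$ such that $\|BTv\|_\infty\le L\|v\|_\infty$ for all $v\in\mathcal V$, and $(Tv)_i=\lambda_i(v)$ for all $i\in[k]$ and $v\in\mathcal V_i$.*

*Proof.* Let $\psi=(\phi_1,\dots,\phi_k)$ on $\mathcal V$. By (D), features outside $[k]$ receive zero. The entries of $B\psi(v)$ are therefore totals of groups in $\mathcal F$. Since $B$ is invertible, (10) shows that $\psi$ is Lipschitz on $\mathcal U$. By (D) again, $\psi_i=\lambda_i$ on $\mathcal V_i$.

List the games $S\mapsto\mathbf 1\{R\subseteq S\}$, $R\subseteq[k]$, as $b_1,\dots,b_{2^k}$ in increasing order of $\sum_{j\in R}2^j$. They form a basis of $\mathcal V$, and the first $n_i=2^{i-1}+1$ of them span $\mathcal V_i$. For $0<\eta<1/10$, the box

$$\mathcal Q_\eta=\Big\{\tfrac12+\sum_la_lb_l\ :\ 0\le a_l\le\eta^l\Big\}$$

lies in the interior of $\mathcal U$. By Rademacher's theorem, $\psi$ is differentiable almost everywhere there. Let $T_\eta$ be the average of its derivative over $\mathcal Q_\eta$. Then (10) gives $\|BT_\eta v\|_\infty\le L\|v\|_\infty$.

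By Fubini's theorem and absolute continuity on lines, $T_\eta b_l$ is the average of

$$\eta^{-l}\{\psi(v+\eta^lb_l)-\psi(v)\}$$

over the face $a_l=0$ of the box. Suppose $l\le n_i$. Delete from $v$ all terms with index greater than $n_i$. Both arguments of $\psi$ move by at most $2\eta^{n_i+1}$ and land in $\mathcal V_i\cap\mathcal Q_\eta$, where $\psi_i=\lambda_i$. Hence

$$(T_\eta b_l)_i=\lambda_i(b_l)+O(\eta^{n_i+1-l})=\lambda_i(b_l)+O(\eta),$$

with an implied constant independent of $\eta$. The maps $T_\eta$ are uniformly bounded, and any limit point as $\eta\to0$ has both properties. ∎

**Lemma S3.** *Under (D) and (10), $L\ge(2/e)|\det B|^{1/k}$.*

*Proof.* Apply Lemma S1 to $K=B^\top[-\frac12,\frac12]^k$, which has volume $|\det B|$. Write $y(S)=B^\top z(S)$ with $z(S)\in[-\frac12,\frac12]^k$. Regard the coordinates $y_i$ and $z_a$ as games in $\mathcal V$. Then

$$\|z_a\|_\infty\le\tfrac12,\qquad y_i=\sum_aB_{ai}z_a\in\mathcal V_i,\qquad\lambda_i(y_i)=t_i.$$

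With $T$ from Lemma S2,

$$(k!\,|\det B|)^{1/k}\le\sum_i(Ty_i)_i=\sum_{a,i}B_{ai}(Tz_a)_i=\sum_a(BTz_a)_a\le\frac{kL}2.$$

Since $(k!)^{1/k}\ge k/e$, the lemma follows. ∎

To prove Theorem 1(ii), we may assume that $\kappa(\phi,\mathcal F)$ is finite. Since $\operatorname{osc}(v)\le2\|v\|_\infty$, condition (10) holds with $L=2\kappa(\phi,\mathcal F)$. Apply Lemma S3, maximize over $B$, and use (1). ∎

**Realization by trees.** In the path-dependent game, a split on a feature in $S$ follows the target observation, and any other split averages its children by their covers. Take a complete tree of depth $k$ that splits on feature $j$ at level $j$, with equal covers. Index each leaf by the set $R\subseteq[k]$ of levels at which it agrees with the target, and give it the value $f_R$. Then

$$v(S)=2^{|S|-k}\sum_{S\subseteq R\subseteq[k]}f_R\qquad(S\subseteq[k]).$$

This system is triangular with nonzero diagonal, so every game in $\mathcal V$ arises in this way.

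### S4 Proof of Proposition 3

For (i), the natural order keeps every initial segment consecutive, so Proposition 1 applies. The estimate $\gamma_2=\Theta(\log p)$ is proved by Matoušek et al. (2020).

For (ii), identify $N$ with $\{-1,1\}^m$, and take the groups $A_j=\{b:b_j=1\}$. The factorization $W=IW$ gives $\gamma_2\le\sqrt m$.

The test games are coordinates of Steiner points, which Bubeck et al. (2020) use in a related way to track nested convex bodies. For $\theta\sim\mathcal N(0,I_m)$, put

$$h_S(\theta)=\max\big(\{0\}\cup\{\langle b,\theta\rangle:b\in S\}\big),\qquad z_j(S)=\mathbb E[\theta_jh_S(\theta)]=\mathbb E[\partial_jh_S(\theta)]\in[-1,1].$$

Since $h_\emptyset=0$ and $h_N(\theta)=\|\theta\|_1$, we have $z_j(\emptyset)=z_j(N)=0$. Efficiency then gives $\sum_bb_j\phi_b(z_j)=2\phi_{A_j}(z_j)$.

Fix an order $\sigma=(b^1,\dots,b^p)$, and let $h_r$ be the function $h_S$ for its first $r$ features. Whenever $h_r(\theta)>h_{r-1}(\theta)$, we have $h_r(\theta)=\langle b^r,\theta\rangle$. Also $h_r(h_r-h_{r-1})\ge\frac12(h_r^2-h_{r-1}^2)$. Therefore

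$$\sum_{j,b}b_j\,\mu_b^\sigma(z_j)=\mathbb E\sum_r\langle b^r,\theta\rangle(h_r-h_{r-1})=\mathbb E\sum_rh_r(h_r-h_{r-1})\ge\tfrac12\mathbb E\|\theta\|_1^2\ge\frac{m^2}\pi.$$

Averaging over $\sigma$ and using $\operatorname{osc}(z_j)\le2$ gives

$$\frac{m^2}\pi\le2\sum_j\phi_{A_j}(z_j)\le4m\,\kappa(\phi,\mathcal F).\qquad∎$$

### S5 Proof of Theorem 2

*(i).* For $A\in\mathcal H$, the draw is unbiased by telescoping and is bounded by $1$. Otherwise, (5) applied to $q_C-\frac12$ gives $\mathbb E[Z\mid C,G]=\hat q_C(X)$. The draw is then unbiased by (7) and (9).

We have $|Z|\le2\|X\|_\infty$ and $\mathbb E\langle w_A,G\rangle^4\le3$. With $\gamma=\gamma_2(\mathcal F)$, Cauchy–Schwarz and (8) give

$$\mathbb E\big[\langle w_A,G\rangle^2Z^2\big]\le4\sqrt3\cdot\sqrt8\,\ell\gamma^2\le20\,\ell\gamma^2.$$

By Chebyshev's inequality, the mean of $\lceil80\ell\gamma^2/\varepsilon^2\rceil$ draws is within $\varepsilon$ with probability at least $3/4$. By Hoeffding's inequality, the median of $O(\log(2/\delta))$ independent such means fails with probability at most $\delta$.

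For $\Theta^{\mathcal F}$, run steps 3–6 with $u=N$, singleton children, $C=\emptyset$, and the matrix $M(\mathcal F)$. The calls no longer depend on $A$, so a union bound covers all groups.

*(ii).* Use Bernoulli evaluators. Fix $A$ and an admissible $\varepsilon$, and put $\eta=\varepsilon/(4\sqrt\Lambda)$. Let $v,v'$ take values in $[\frac14,\frac34]$, with $\|v-v'\|_\infty\le\eta$.

The Kullback–Leibler divergence between Bernoulli laws with means $a$ and $b$ is at most $(a-b)^2/\{b(1-b)\}$. Each call therefore contributes at most $16\eta^2/3$. By the chain rule, the divergence between the two transcripts is at most $1/3$. By Pinsker's inequality, their total variation distance is at most $\sqrt{1/6}<\frac12$.

Suppose $|\phi_A(v)-\phi_A(v')|>2\varepsilon$. The output would then lie within $\varepsilon$ of $\phi_A(v)$ with probability at least $3/4$ under $v$ and at most $1/4$ under $v'$, a contradiction. So the difference is at most $2\varepsilon$.

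For arbitrary $v,v'$ with values in $[\frac14,\frac34]$, subdivide the segment between them into steps of length at most $\eta$. This gives

$$|\phi_A(v)-\phi_A(v')|\le8\sqrt\Lambda\,\|v-v'\|_\infty+2\varepsilon.$$

Letting $\varepsilon\to0$ proves (10) with $L=8\sqrt\Lambda$. Lemma S3 and (1) complete the proof. ∎

### S6 Proofs of Proposition 4 and Corollary 1

For $n$ a power of two, let $B_n$ be the Sylvester–Hadamard matrix with each $-1$ replaced by $0$. Its first row consists of ones. Subtracting half of that row from each of the others leaves halves of the Hadamard rows. Hence $|\det B_n|=2^{1-n}n^{n/2}$, and

$$|\det B_n|^{1/n}\ge\sqrt n/2. \tag{11}$$

*Proof of Proposition 4.* For (i), put $k=|A|$. By symmetry, the Shapley amplification at $A$ equals its amplification on the family of all $k$-subsets. Choose a power of two $n\in(k/2,k]$. Since $p-n\ge k$, every subset of $[n]$ is the intersection of $[n]$ with a $k$-subset. Thus $B_n$ is a submatrix of the incidence matrix, and Theorem 1(ii) and (11) apply.

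For (ii), take $v(S)=\operatorname{sign}(|S\cap A|-|S\setminus A|)$. In an order that keeps each pair consecutive, every member of $A$ has marginal contribution $1$. Hence $\phi_A(v)=p/2$, while $\operatorname{osc}(v)=2$. ∎

*Proof of Corollary 1.* In the first row, the factorization $W=IW$ gives $\gamma_2\le\sqrt s$.

In the second row, each hierarchy consists of intervals of some order. An interval is a difference of two initial segments, so each hierarchy has $\gamma_2=O(\log p)$. A sum of feasible matrices in (3) is feasible for the union of the families. Hence $\gamma_2=O(\sqrt s\log p)$.

Theorem 1(i) now gives both upper bounds. For both lower bounds, take the rows of $B_n$ as the groups, with $n\in(s/2,s]$, and use (11). Each group alone is a hierarchy.

For boxes anchored at a corner of the grid, Matoušek et al. (2020) prove that $\gamma_2=\Theta(\log^dp)$. Every box is a signed sum of at most $2^d$ anchored boxes, so the same estimate holds for all boxes. Apply Theorem 1(i) and (ii).

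For half-planes, $m=O(p^2)$. The hereditary discrepancy is $O(p^{1/4})$ for every planar set of $p$ points and $\Omega(p^{1/4})$ for some such sets (Matoušek, 1999). Apply Theorem 1(iii). ∎
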